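# On the Square-Root Laws of Adversarial Single-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by intruders who hide their activity in legitimate traffic, we study a repeated version of the single-class classification (SCC) game of El-Yaniv and Nisenson. Suppose that some classifier recognizes an attack from $n$ examples of the attack alone. How many attack examples can be concealed in a batch of $N$ examples whose other members are legitimate? We determine the worst-case answer, with no assumption on the target distribution, the classifier, or the way the attack is generated. An adversary who does not see the legitimate examples can conceal $\Theta(\sqrt{nN})$ examples. For reliable classifiers the sharp threshold is the solution $k$ of $k+(N-k)\ln(1-k/N)=n$. An adversary who sees the legitimate examples can conceal $\Theta(n\sqrt N)$, until this becomes a constant fraction of the batch. Neither bound has logarithmic factors or depends on the size of the domain. The first also holds when the target is known only through a training sample. The second rests on a de Finetti-type theorem: if an i.i.d. sample of size $N-k$ is coupled in any way so as to lie inside one of size $N$, then $o(k/\sqrt N)$ random points of their difference are nearly i.i.d.

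## 1. Introduction

A single-class classifier is built from knowledge of one *target distribution* $P$, and must raise an alarm on data from any other source. El-Yaniv and Nisenson (2010) cast this task as a zero-sum game. The learner commits to a rejection function with false positive rate at most $\delta$, and an adversary answers with an attacking distribution $Q$. A test example is then drawn from $\gamma P+(1-\gamma)Q$, where the *switching probability* $\gamma$ is hidden from the learner. They solved this game for a family of divergence-constrained adversaries, and observed that $\gamma$ does not affect the solution. They left open the game with several test examples.

With several examples, switching becomes a weapon. Evidence of an attack may lie entirely in relations among many examples, and a classifier that finds such relations in a pure attack can be ruined by one legitimate example. The learner does not know which examples belong to the attack. If they form a fraction $\varepsilon$ of the traffic, then $n$ random examples all belong to it with probability at most $\varepsilon^n$. It is therefore unclear whether recognizing attacks in isolation says anything about recognizing them in traffic.

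We show that it always does, and we find the worst-case price. Suppose that $n$ pure examples suffice to recognize an attack, and that the batch has $N$ examples. The table gives the attack size above which the learner can always win.

| Adversary | Learner's knowledge | Threshold | Theorems |
|---|---|---|---|
| oblivious to the legitimate examples | $P$ | $\Theta(\sqrt{nN})$, with a sharp constant | 4, 5 |
| eavesdrops on them | $P$ | $\Theta(n\sqrt N)$ | 11, 12 |
| oblivious | a training sample | $O(\sqrt{nN})$ | 17 |

The attacks are arbitrary multisets and need not be drawn from a distribution. For the original i.i.d. game, it follows that switching multiplies the required number of examples by $O((1-\gamma)^{-2})$ for *every* adversary strategy space. The sharp worst-case factor is $1/(1-\gamma+\gamma\ln\gamma)$.

The principal arguments appear in the body of the paper. The appendices contain the lower bound constructions and the more technical proofs.

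## 2. Problem Formulation

Let $P$ be a distribution on a finite set $\Omega$. None of our constants depends on $\Omega$ or $P$, so the results also cover classifiers that read continuous data to any finite precision. A *rejection function of length $n$* is a map $r:\Omega^n\to[0,1]$. Its rejection rate under a distribution $\mu$ is $\rho(r,\mu)=\sum_z\mu(z)r(z)$, and we use the same notation for sub-probability vectors. We call $r$ *$\delta$-valid* if $\rho(r,P^n)\le\delta$.

An *attack* is a multiset $S$ of points of $\Omega$. We write $s_1,s_2,\dots$ for its points in uniformly random order, and $S_j=(s_1,\dots,s_j)$.

**Definition 1 (Exposed Attack).** Let $r$ have length $n$ and let $0<\Delta\le 1$. An attack $S$ with $|S|\ge n$ is *$\Delta$-exposed* by $r$ if
$$\mathbf E\,r(S_n)\ge\rho(r,P^n)+\Delta .$$

If $S$ is random and always $\Delta$-exposed, then the law of $S_n$ is at total variation distance at least $\Delta$ from $P^n$.

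The game has parameters $P,r,\Delta,\delta$ and a batch size $N$. The learner announces a rejection function $R$ of length $N$. The adversary, who may randomize, picks a size $K\le N$ and a $\Delta$-exposed attack $S$ of that size. A multiset $A$ of $N-K$ legitimate examples is drawn i.i.d. from $P$. The learner receives $X$, a uniformly random ordering of the multiset union $A\cup S$, and is not told $K$. The type II error is $1-\mathbf E R(X)$. We distinguish two adversaries.

- The *oblivious* adversary picks $K$ and $S$ before $A$ is drawn.
- The *eavesdropping* adversary picks $K$, sees $A$, and then picks $S$.

**Definition 2 (Winning).** For an integer $k\le N$, the learner *wins at size $k$* if some $\delta$-valid $R$ has type II error at most $\delta$ against every strategy with $K\ge k$.

The learner can shuffle the batch, so our upper bounds also hold if the adversary controls its order.

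**Example 1 (A Brittle Classifier).** Let $P$ be uniform on $\mathbb F_2^d$, let $n=2d$, and let $r$ reject when its examples fail to span the space. Every attack of size at least $n$ that lies in a hyperplane is $(1-2^{-d})$-exposed. Each legitimate example leaves that hyperplane with probability $1/2$, so applying $r$ to mixed traffic is of little use.

We use the following standard consequence of the minimax theorem (Kraft, 1955).

**Lemma 3.** Let $\mathcal M_0,\mathcal M_1$ be sets of sub-probability vectors on a finite set. Suppose that $\sum_z\min\{\mu_0(z),\mu_1(z)\}\le\theta$ for all $\mu_0,\mu_1$ in their respective convex hulls. Then one function $R$ with values in $[0,1]$ satisfies $\rho(R,\mu_0)+\rho(1-R,\mu_1)\le\theta$ for all $\mu_0\in\mathcal M_0$ and $\mu_1\in\mathcal M_1$.

## 3. Related Work

Square-root limits on concealment are familiar in steganography (Ker, 2006; Filler, Ker, & Fridrich, 2009) and covert communication (Bash, Goeckel, & Towsley, 2013). Sharp detection boundaries are known for sparse mixtures (Donoho & Jin, 2004; Cai & Wu, 2014). These works analyze specified models of the hidden signal. We assume only that some test recognizes the signal in isolation, and the dependence on the length $n$ of that test is the main issue. We know of no earlier result of this generality.

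The closest work on eavesdropping is in robust statistics. Blanc, Lange, Malik, and Tan (2022) showed that an algorithm robust to oblivious insertions can be made robust to adaptive ones by subsampling. Blanc and Valiant (2024) extended this to general corruptions, increasing the sample size from $n$ to $O(n^4\ln^2|\Omega|)$. They also showed that subsampling must depend on the domain size. On infinite domains the two adversaries can even differ in what is learnable (Lechner, Bie, & Kamath, 2025). These reductions start from an algorithm that is already robust. We consider the narrower task of detection, start from a classifier with no robustness, and obtain tight bounds free of $|\Omega|$.

Canonne, Hopkins, Li, Liu, and Narayanan (2023) separated the two adversaries for robust Gaussian mean testing. Their oblivious adversary, like ours, need not be i.i.d. Their adaptive adversary gains by anti-correlating the inserted points with the clean ones, and Theorem 12 uses a discrete form of that idea.

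Several of our tools have known sources. Lemma 8 adapts the tensorization argument for less noisy channels (Körner & Marton, 1977), in the form used for comparison with erasure channels by Polyanskiy and Wu (2017). Lemma 9 uses Rota's (1962) proof of Stein's (1961) maximal inequality. Lemma 16 uses conditioning to remove correlations (Raghavendra & Tan, 2012), as do entropic proofs of de Finetti's theorem (Berta, Gavalakis, & Kontoyiannis, 2023). It also controls a data-dependent statistic by mutual information (Russo & Zou, 2016).

## 4. An Informal Look: an Exchange Rate Analogy

Think of pure and mixed examples as two currencies. Given everything seen so far, the learner has some prediction $q$ for the next attack example. If a fraction $\varepsilon$ of the traffic is hostile, the prediction for the next mixed example is $(1-\varepsilon)P+\varepsilon q$. Whatever $q$ may be, this carries at least about $\varepsilon^2/2$ times the evidence that $q$ carries. Because the rate holds in every state of knowledge, we can trade the examples one at a time. Thus $N$ mixed examples buy about $N\varepsilon^2/2$ pure ones, and the learner wins when $\varepsilon N\approx\sqrt{2nN}$.

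An eavesdropper breaks this exchange, since attack examples now carry information about the legitimate ones. On $d$ equally likely symbols, each count fluctuates by about $\sqrt{N/d}$. An adversary who sees these fluctuations can reverse them, and so hide $\sqrt{Nd}$ examples. A test of length $n$ recognizes non-uniformity on up to $d\approx n^2$ symbols, which suggests a threshold of $n\sqrt N$. Section 6 proves that no target and no classifier give the eavesdropper more.

## 5. On the Price of Switching

For $0\le\varepsilon\le1$ define
$$h(\varepsilon)=\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)=\sum_{i\ge2}\frac{\varepsilon^i}{i(i-1)},\qquad \Phi(k,N)=N\,h(k/N).$$
The coefficients sum to one, so $h(\varepsilon)=\mathbf E\,\varepsilon^I$ for a random integer $I\ge2$. Two decreasing functions of $I$ are positively correlated. Hence
$$\varepsilon^2/2\le h(\varepsilon)\le\varepsilon^2,\qquad h(xy)\ge h(x)h(y). \tag{1}$$

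**Theorem 4 (Oblivious Square-Root Law).** The following hold against the oblivious adversary, for all $\Omega,P,r,n$ and $N$.

(i) For all $\eta,\delta\in(0,1)$ there are $\Delta_0<1$ and $C$, depending only on $\eta,\delta$, such that the learner wins at size $k$ whenever $\Delta\ge\Delta_0$ and $\Phi(k,N)\ge\max\{(1+\eta)n,\,C\}$.

(ii) For all $\Delta,\delta$ there is $C'$, depending only on $\Delta,\delta$, such that the learner wins at size $k$ whenever $k\ge C'\sqrt{nN}$.

**Theorem 5 (Sharpness).** Fix $\eta,\delta,\Delta\in(0,1)$ and let $n$ be sufficiently large. Suppose that $n\le k\le N$ and $\Phi(k,N)\le(1-\eta)n$. Then there are $P$, $r$ and an oblivious strategy with $K\ge k$ for which the law of $X$ is within total variation distance $\delta$ of $P^N$.

For $1\ll n\ll N$, the threshold given by these theorems is $(1+o(1))\sqrt{2nN}$. Theorem 5 and Lemmas 7, 9 and 10 are proved in Appendix A. We first record the consequence for the original game.

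**Corollary 6 (Switching).** Let $\mathcal Q$ be any set of distributions such that $\rho(r,Q^n)\ge\rho(r,P^n)+\Delta$ for all $Q\in\mathcal Q$. Let $0<\gamma_0<1$. Suppose that either

(i) $\Delta\ge\Delta_1(\eta,\delta)$ and $N(1-\gamma_0+\gamma_0\ln\gamma_0)\ge\max\{(1+\eta)n,\,C(\eta,\delta)\}$, for suitable $\Delta_1<1$ and $C$; or

(ii) $N\ge C'(\Delta,\delta)\,n/(1-\gamma_0)^2$.

Then one $\delta$-valid $R$ has type II error at most $\delta$ against $(\gamma P+(1-\gamma)Q)^N$ for all $Q\in\mathcal Q$ and all $\gamma\le\gamma_0$.

**Proof.** For (i), choose $\xi>0$ with $h(1-\xi)(1+\eta)\ge1+\eta/2$, and put $k=\lceil(1-\xi)(1-\gamma_0)N\rceil$. By (1), $\Phi(k,N)\ge\max\{(1+\eta/2)n,\,C/2\}$. The number $K$ of examples from $Q$ is binomial with mean at least $(1-\gamma_0)N\ge C$, so $\Pr\{K<k\}\le1/(\xi^2C)$.

Given $K\ge k$, Markov's inequality shows that these examples form a $(1-\sqrt{1-\Delta})$-exposed attack, except with probability $\sqrt{1-\Delta}$. Now apply Theorem 4(i) with $\eta/2$ and $\delta/2$. For (ii), raise $\Delta$ by independent repetitions of $r$, and use (i) and (1). ∎

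The construction for Theorem 5 is an i.i.d. mixture, so the constant in Corollary 6(i) is also sharp.

### 5.1 Trading Mixed Examples for Pure Ones

Fix $\alpha\in[\tfrac12,1)$ and $\varepsilon\in(0,1)$, and put $\gamma=1-\varepsilon$. Define
$$\psi(t)=1-\alpha+\alpha t-t^\alpha,\qquad \kappa=\psi(\gamma)/\psi(0).$$

**Lemma 7.** We have $\alpha h(\varepsilon)\le\kappa\le\varepsilon$, and $\psi(\gamma+\varepsilon t)\ge\kappa\psi(t)$ for all $t\ge0$.

For sub-probability vectors put $\operatorname{Aff}(\mu,\nu)=\sum_z\mu(z)^{1-\alpha}\nu(z)^\alpha$. This is at least $\sum_z\min\{\mu(z),\nu(z)\}$, and it is at most 1 by Hölder's inequality. If $q$ has mass $|q|\le1$ on the support of $P$, then, summing over that support,
$$1-\operatorname{Aff}(P,q)=\sum_xP(x)\,\psi\!\left(\frac{q(x)}{P(x)}\right)+\alpha(1-|q|).$$
The vector $\gamma P+\varepsilon q$ has missing mass $\varepsilon(1-|q|)$. Lemma 7 therefore gives
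$$\operatorname{Aff}(P,\gamma P+\varepsilon q)\le1-\kappa+\kappa\operatorname{Aff}(P,q). \tag{2}$$

We next define experiments that interpolate between pure and mixed samples. Fix an integer $k_0$ and a random attack $S$ with $|S|\ge k_0$. Take $i$ *pure* slots and $j$ *mixed* slots. Mark every pure slot, and mark each mixed slot independently with probability $\varepsilon$. If more than $k_0$ slots are marked, abort. Otherwise fill the marked slots with $s_1,s_2,\dots$ and the others with independent draws from $P$. Let $\mu_{i,j}$ be the resulting sub-probability vector on $\Omega^{i+j}$. By exchangeability, reordering the slots only permutes its coordinates.

**Lemma 8 (Exchange).** If $S$ is always $\Delta$-exposed, then
$$\operatorname{Aff}(P^N,\mu_{0,N})\le\theta:=\Pr\{\mathrm{Bin}(N,\kappa)<n\}+2(1-\Delta)^{1-\alpha}.$$

**Proof.** Put $F(i,j)=\operatorname{Aff}(P^{i+j},\mu_{i,j})$. For $z$ with $\mu_{i,j}(z)>0$, append a pure slot and define $q_z(x)=\mu_{i+1,j}(z,x)/\mu_{i,j}(z)$. This is a sub-probability vector. An appended mixed slot is either unmarked or acts as a pure slot, so
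$$\mu_{i,j+1}(z,x)=\mu_{i,j}(z)\bigl(\gamma P(x)+\varepsilon q_z(x)\bigr).$$
Multiply (2), with $q=q_z$, by $P^{i+j}(z)^{1-\alpha}\mu_{i,j}(z)^\alpha$ and sum over $z$. We obtain
$$F(i,j+1)\le(1-\kappa)F(i,j)+\kappa F(i+1,j).$$
By induction, $F(0,N)\le\mathbf E\,F(\mathrm{Bin}(N,\kappa),0)$.

Since $\operatorname{Aff}(P,q_z)\le1$, the sequence $F(i,0)$ is non-increasing and at most 1. It remains to bound $F(n,0)$. Exposure gives a set $G\subseteq\Omega^n$ with $\Pr\{S_n\in G\}-P^n(G)\ge\Delta$. Hence $P^n(G)\le1-\Delta$ and $\mu_{n,0}(G^c)\le1-\Delta$. Hölder's inequality on $G$ and on $G^c$ gives
$$F(n,0)\le(1-\Delta)^{1-\alpha}+(1-\Delta)^\alpha\le 2(1-\Delta)^{1-\alpha}.\qquad∎$$

### 5.2 Attacks of Unknown Size

Lemma 8 concerns a binomial number of attack examples with known mean. The next lemma lets one rejection function handle all sizes $K\ge k$, without a union bound over $K$. For a fixed attack $S$, write $\mu^S$ for $\mu_{0,N}$.

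**Lemma 9 (Thinning).** Let $0<\xi\le\frac14$, $\varepsilon=(1-2\xi)k/N$ and $k_0=\lfloor(1-\xi)k\rfloor$. Suppose that $\rho(R_1,P^N)\le\theta$. Then there is a $16\theta$-valid $R$ whose type II error is at most
$$\frac2{\xi^2k}+\frac{4\theta}{\sqrt\xi}$$
against every fixed attack $S$ with $k\le|S|\le N$ and $\rho(1-R_1,\mu^S)\le\theta$.

**Lemma 10 (Amplification).** For every integer $t\ge2$ there is $r'$ of length $tn$ with the following property. Every attack of size at least $tn$ that is $\Delta$-exposed by $r$ is $(1-3/(t\Delta^2))$-exposed by $r'$.

**Proof of Theorem 4.** For (i), choose $\xi$ small and $\alpha$ close to 1 so that $\alpha h(1-2\xi)\ge1/(1+\eta/2)$. Take $\varepsilon$ and $k_0$ as in Lemma 9. By Lemma 7 and (1),
$$N\kappa\ge\alpha\,h(1-2\xi)\,\Phi(k,N)\ge\frac{\Phi(k,N)}{1+\eta/2}.$$
Thus $n\le(1-\eta/4)N\kappa$ and $N\kappa\ge2C/3$. Chebyshev's inequality bounds the quantity in Lemma 8:
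$$\theta\le\frac{24}{\eta^2C}+2(1-\Delta_0)^{1-\alpha}.$$

Consider the vectors $\mu^S$ of all $\Delta$-exposed attacks with $k\le|S|\le N$. Lemma 8 applies to every mixture of them. Lemma 3 therefore supplies a function $R_1$ to which Lemma 9 applies for all these attacks. Since $k\ge\Phi(k,N)\ge C$, both errors are at most $\delta$ when $C$ is large and $\Delta_0$ is close to 1.

For (ii), take $\Delta_0$ and $C$ from (i) with $\eta=\frac12$, and choose $t$ with $1-3/(t\Delta^2)\ge\Delta_0$. For large $C'$ we have $k\ge\Phi(k,N)\ge k^2/(2N)\ge\max\{2tn,C\}$. Apply (i) to the function $r'$ of Lemma 10. ∎

## 6. The Eavesdropping Adversary: Strategies and Bounds

We now allow the attack to depend on the legitimate examples.

**Theorem 11 (Eavesdropping Square-Root Law).** For all $\Omega,P,r,n$ and $N$, the learner wins at size $k$ against the eavesdropping adversary whenever
$$k\ge\frac{1000}{\Delta}\sqrt{N\,n\,\bigl(n+\ln(2/\delta)\bigr)}.$$

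**Theorem 12 (Tightness).** For all $\delta,\Delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n_0\le n\le c\sqrt N$, then there are $P$, $r$ and an eavesdropping strategy with $K\ge cn\sqrt N$ for which the law of $X$ is within total variation distance $\delta$ of $P^N$.

Eavesdropping is therefore worth a factor of order $\sqrt n$ in the worst case. Theorem 12 is proved in Appendix B. Theorem 11 follows from a statement that does not mention classifiers. We write $D(\cdot\|\cdot)$ for the KL-divergence and $I(\cdot\,;\cdot)$ for mutual information, both in nats.

**Theorem 13 (Nested Samples).** Let $A$ and $S$ be random multisets with $|A|+|S|=N$ and $|S|\ge k$. Let $X$ be a uniformly random ordering of $A\cup S$. Suppose that, for some $0<\delta\le1$:

(a) the law of $X$ is pointwise at most $P^N/\delta$;

(b) the law of $A$ is pointwise at most $1/\delta$ times the law of a random multiset that, given its size, is i.i.d. from $P$.

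Put $\ell=\ln(2/\delta)$ and $\tau=k^2/N$. If $\tau\ge\max\{2n,\ell\}$, then
$$D\bigl(\mathrm{law}(S_n)\,\|\,P^n\bigr)\le10^6\,\frac{n(n+\ell)}{\tau}.$$

**Proof of Theorem 11.** Let $\mu$ be the law of $X$ under a randomized strategy with $K\ge k$. By Lemma 3, it suffices to show that $\sum_z\min\{\mu(z),P^N(z)\}\le\delta$. Suppose otherwise.

Given $(A,S)$, let an event $\mathcal E$ occur with probability $\min\{1,P^N(X)/\mu(X)\}$. This number does not depend on the ordering of $X$, and $\Pr\{\mathcal E\}>\delta$. Conditioned on $\mathcal E$, the pair $(A,S)$ satisfies (a) and (b), so Theorem 13 bounds the divergence by $\Delta^2$. But $S$ is still $\Delta$-exposed, so by Pinsker's inequality the divergence is at least $2\Delta^2$. This is a contradiction. ∎

The rest of the section proves Theorem 13, and we assume its hypotheses throughout.

### 6.1 Two Constraints on the Attack

By (a), we may assume that $P$ has full support. For a function $g$ and a distribution $\nu$ on $\Omega$, write $\nu g$ for the expectation. Put
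$$\varepsilon=k/N,\qquad L=\ln(e/\varepsilon).$$
Then $\tau=\varepsilon k\le k$, $\varepsilon L\le1$ and $1\le L\le2/\sqrt\varepsilon$.

Let $D_j=D(\mathrm{law}(S_j)\|P^j)$ and $d_j=D_{j+1}-D_j$. Thus $d_j$ is the expected divergence from $P$ of the law of $s_{j+1}$ given $S_j$. By exchangeability,
$$d_{J+j}-d_J=I\bigl(s_{J+j+1}\,;\,s_{J+1},\dots,s_{J+j}\mid S_J\bigr), \tag{3}$$
so the sequence $d_j$ is non-negative and non-decreasing.

**Lemma 14.** For $j\le k$, let $X^-$ be a uniformly random ordering of the $N-j$ points other than $S_j$. The law of $(S_j,X^-)$ is at most $e^{\ell+jL}P^N$. Moreover, $d_j\le4L$ for $j\le k/2$.

**Proof.** Given $(A,S)$, the first $j$ entries of $X$ all come from the attack with probability at least
$$\frac{k(k-1)\cdots(k-j+1)}{N^j}\ge\frac{(k!)^{j/k}}{N^j}\ge e^{-jL}.$$
On this event $X$ is distributed as $(S_j,X^-)$. The first claim now follows from (a). In particular $D_k\le\ell+kL\le2kL$, and monotonicity gives $(k-j)d_j\le D_k$. ∎

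The second constraint says that predictions of the attack concentrate along every fixed function. This is the only place where (b) is used.

**Lemma 15.** Let $J\le k/2$ and $V=S_J$, and let $\nu_V$ be the law of $s_{J+1}$ given $V$. If $g:\Omega\to\mathbb R$ and $\lambda\ge0$ satisfy $\lambda|g|\le k/8$, then
$$\ln\mathbf E\exp\bigl(\lambda(\nu_Vg-Pg)\bigr)\le\ell+68\lambda^2Pg^2/\tau .$$

**Proof.** Put $k'=k-J$, $u=\lambda g/k'$ and $v=e^u-1$. Then $|u|\le\frac14$, $|v|\le2|u|$ and $v\le u+u^2$. For a multiset $B$ let $W_B=\sum_{x\in B}(v(x)-Pv)$.

The expectation of a convex function of a sum is no larger under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Use Jensen's inequality given $V$, and then this comparison given $S$:
$$\mathbf E\,e^{k'\nu_Vu}\le\mathbf E\exp\Bigl(\sum_{i=J+1}^ku(s_i)\Bigr)\le\mathbf E\exp\Bigl(k'Pv+\frac{k'}{|S|}W_S\Bigr)\le e^{k'Pv}\bigl(1+\mathbf E\,e^{W_S}\bigr).$$

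Since $|2v|\le1$, we have $Pe^{\pm2(v-Pv)}\le e^{4Pv^2}$. Also $W_S=W_X-W_A$. The Cauchy–Schwarz inequality, (a) and (b) give
$$\mathbf E\,e^{W_S}\le\bigl(\mathbf E\,e^{2W_X}\,\mathbf E\,e^{-2W_A}\bigr)^{1/2}\le\delta^{-1}e^{4NPv^2}\le\delta^{-1}e^{16NPu^2}.$$
Hence $\mathbf E\,e^{k'(\nu_Vu-Pu)}\le(2/\delta)e^{17NPu^2}$. Finally, $N/k'^2\le4/\tau$. ∎

### 6.2 A Recursion Between Scales

The function that witnesses a large $d_j$ depends on $j$ attack points, so Lemma 15 does not apply to it directly. We apply it to a prediction made from a separate block of attack points, and pay for the dependence between the blocks. We repeatedly use the variational inequality
$$\mathbf E_\mu\varphi\le D(\mu\|\nu)+\ln\mathbf E_\nu e^\varphi. \tag{4}$$

**Lemma 16 (Recursion).** For positive integers $j,b$ with $bj\le k/2$,
$$d_j\le4\left[\frac{d_{bj}}b+\ln\Bigl(1+544\,\frac{j\,d_{bj}+\ell}\tau\Bigr)+\frac{\ell+jL}k\right].$$

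**Proof.** By telescoping, some $J\in\{0,j,\dots,(b-1)j\}$ has $d_{J+j}-d_J\le d_{bj}/b$. Let $V=S_J$, let $U$ be the next $j$ attack points, and let $x=s_{J+j+1}$. By (3) and monotonicity,
$$I(x;U\mid V)\le d_{bj}/b,\qquad I(U;V)=D_{J+j}-D_J-D_j\le j\,d_{bj}. \tag{5}$$

Let $f_U(y)=\Pr\{x=y\mid U\}/P(y)$. Then $d_j=\mathbf E\ln f_U(x)$. Since the KL-divergence dominates the squared Hellinger distance,
$$\mathbf E\,P\bigl(\sqrt{f_U}-1\bigr)^2\le d_j. \tag{6}$$
Put $M=32/\varepsilon$ and define
$$G_U=\ln\max\{1,f_U/M\},\qquad g_U=\sqrt{\min\{f_U,M\}}-1 .$$
Then $\ln f_U=G_U+2\ln(1+g_U)$. We bound the two terms separately.

*Large values of $f_U$.* Let $X^-$ be a random ordering of all points other than $U$. At least $k/2$ of these points have the same joint law with $U$ as $x$ has, and $G_U\ge0$. Apply (4) to $X^-$ given $U$, with reference $P^{N-j}$. By Lemma 14 the expected divergence is at most $\ell+jL$, so
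$$\frac k2\,\mathbf E\,G_U(x)\le\mathbf E\sum_{y\in X^-}G_U(y)\le\ell+jL+N\,\mathbf E\,P(f_U/M-1)_+ .$$
As $M\ge4$, we have $(f/M-1)_+\le4(\sqrt f-1)^2/M$ for all $f\ge0$. By (6),
$$\mathbf E\,G_U(x)\le\frac{2(\ell+jL)}k+\frac{d_j}4. \tag{7}$$

*The remaining values.* Apply (4) to $(U,V,x)$. As reference, keep the law of $(U,V)$ and draw $x$ from $\nu_V$. The divergence is $I(x;U\mid V)$. Since $P(1+g_U)\le P\sqrt{f_U}\le1$,
$$\mathbf E\ln(1+g_U(x))\le I(x;U\mid V)+\ln\bigl(1+\mathbf E[\nu_Vg_U-Pg_U]\bigr). \tag{8}$$

Next take $\lambda=\tau/544$. Since $|g_U|\le\sqrt M\le6/\varepsilon$, we have $\lambda|g_U|\le k/8$. For each value of $U$, apply (4) to the conditional law of $V$, with its unconditional law as reference. Lemma 15 and (6) give
$$\mathbf E[\nu_Vg_U-Pg_U]\le\frac{I(U;V)+\ell}\lambda+\frac{68\lambda}\tau\,\mathbf E\,Pg_U^2\le544\,\frac{I(U;V)+\ell}\tau+\frac{d_j}8 .$$
Substitute this and (5) into (8), using $\ln(1+y+z)\le\ln(1+y)+z$ for $y,z\ge0$:
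$$2\,\mathbf E\ln(1+g_U(x))\le\frac{2d_{bj}}b+2\ln\Bigl(1+544\,\frac{j\,d_{bj}+\ell}\tau\Bigr)+\frac{d_j}4 .$$
Add (7) and move $d_j/2$ to the left-hand side. ∎

**Proof of Theorem 13.** We use Lemma 16 twice. The first use replaces the bound $4L$ of Lemma 14 by an absolute constant for $j\le\tau/2$.

Put $w_j=1+\sqrt{j/\tau}$ and $\Gamma=\max_{1\le j\le k/2}d_j/w_j$. If $k/512<j\le k/2$, then $w_j\ge1/(23\sqrt\varepsilon)$, and therefore
$$d_j\le4L\le8/\sqrt\varepsilon\le184\,w_j.$$

If $j\le k/512$, take $b=256$ and abbreviate $d=d_{256j}$. Since $\ell\le\tau$, the logarithm in Lemma 16 is at most
$$\ln545+\ln(1+j/\tau)+\ln(1+d)\le\ln545+\sqrt{j/\tau}+\ln256+d/256 .$$
Also $(\ell+jL)/k\le1+2\sqrt{j/\tau}$. Thus $d_j\le d/32+52w_j$. Since $d\le\Gamma w_{256j}\le16\Gamma w_j$, we get $d_j\le(\Gamma/2+52)w_j$.

The two cases give $\Gamma\le\max\{184,\ \Gamma/2+52\}$, so $\Gamma\le184$. In particular $d_j\le368$ for all $j\le\tau/2$.

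Now apply Lemma 16 with $j=n$ and $b=\lfloor\tau/(2n)\rfloor\ge\tau/(4n)$. Using $\ln(1+y)\le y$ and $L/k\le1/\tau$,
$$d_n\le\frac4\tau\bigl[1472n+544(368n+\ell)+\ell+n\bigr]\le10^6\,\frac{n+\ell}\tau .$$
The theorem follows because $D_n\le n\,d_n$. ∎

## 7. Switching in a Finite-Sample Setting

We now drop the assumption that the learner knows $P$. Let $\mathcal P$ be any class of targets, possibly all distributions on $\Omega$. The given classifier $r:\Omega^m\times\Omega^n\to[0,1]$ reads $m$ training examples and $n$ test examples. An attack $S$ is *$\Delta$-exposed under $P$* if
$$\mathbf E\,r(T,S_n)\ge\sup_{P'\in\mathcal P}\rho\bigl(r,(P')^{m+n}\bigr)+\Delta,\qquad T\sim P^m .$$
The adversary knows $P$, but sees neither the training sample nor the legitimate test examples.

**Theorem 17 (Unknown Target).** For all $\Delta,\delta$ there is $C$, depending only on them, with the following property. If $k\ge C\sqrt{nN}$, then some rejection function with at most $Cm+2N$ training examples and $N$ test examples satisfies, for every $P\in\mathcal P$:

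(i) its false positive rate is at most $\delta$;

(ii) its type II error is at most $\delta$ against every oblivious attack of size at least $k$ that is $\Delta$-exposed under $P$.

Both errors are averaged over the training sample. The new difficulty is that the two hypotheses now make different predictions even for a legitimate example. The proof, in Appendix C, pays for this difference with one training example per exchange.

## 8. Concluding Remarks

We have shown that an attack which can be recognized in isolation can also be recognized in legitimate traffic, once it passes a threshold determined by $n$, $N$ and the error tolerances. The threshold has order $\sqrt{nN}$ if the legitimate examples are secret and $n\sqrt N$ if they are not. By Corollary 6, any sample complexity bound for goodness-of-fit testing becomes a bound for the repeated SCC game with an unknown switching probability.

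Our bounds are tight in the worst case over $P$ and $r$, and particular attacks may be much easier to detect. The results are also information-theoretic, since Lemma 3 produces $R$ through a linear program of exponential size. Some inefficiency appears unavoidable. In Example 1, distinguishing $P$ from a mixture of $P$ with an unknown hyperplane is the decision version of learning parity with noise.

Two questions remain open. The first is whether Theorem 11 holds when the target is known only through a training sample. The second is how the threshold moves between the two laws when the adversary sees only part of the legitimate traffic.

## Appendix A. Section 5 Proofs

**Proof of Lemma 7.** We have $\psi(1)=\psi'(1)=0$ and $\psi''(t)=\alpha(1-\alpha)t^{\alpha-2}$. Convexity gives $\psi(\gamma)\le\varepsilon\psi(0)$, so $\kappa\le\varepsilon$. By Taylor's formula,
$$\kappa=\alpha\int_0^\varepsilon(\varepsilon-u)(1-u)^{\alpha-2}\,du\ge\alpha\int_0^\varepsilon\frac{\varepsilon-u}{1-u}\,du=\alpha h(\varepsilon).$$

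Let $\varphi(t)=\psi(\gamma+\varepsilon t)-\kappa\psi(t)$. Then $\varphi(0)=\varphi(1)=\varphi'(1)=0$. Two applications of Rolle's theorem give $t_0\in(0,1)$ with $\varphi''(t_0)=0$. The sign of $\varphi''(t)$ is that of the increasing function
$$\varepsilon^2\Bigl(\frac t{\gamma+\varepsilon t}\Bigr)^{2-\alpha}-\kappa .$$
So $\varphi$ is convex on $[t_0,\infty)$, where its minimum is $\varphi(1)=0$. On $[0,t_0]$ it is concave and non-negative at both endpoints. Hence $\varphi\ge0$. ∎

**Proof of Lemma 9.** For $z\in\Omega^N$ and $s\in[0,1]$, keep each coordinate of $z$ independently with probability $s$, and replace the others by fresh draws from $P$. Let $R_s(z)$ be the expected value of $R_1$ on the result. Put $R(z)=1$ if $R_s(z)\ge\frac12$ for some $s\in\{\varepsilon N/K:k\le K\le N\}$, and $R(z)=0$ otherwise.

*Type I error.* Let $Z\sim P^N$, and let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $[0,1]$. Let $M_s$ be the conditional expectation of $R_1(Z)$ given $\zeta$ and those $Z_i$ with $\zeta_i\le s$. This is a martingale in $s$, and $R_s(Z)=\mathbf E[M_s\mid Z]$. The inequalities of Jensen and Doob give
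$$\mathbf E\max_sR_s(Z)^2\le\mathbf E\max_sM_s^2\le4\,\mathbf E\,R_1(Z)^2. \tag{9}$$
The right side is at most $4\theta$, so $\rho(R,P^N)\le16\theta$.

*Type II error.* Let $K=|S|$ and $s=\varepsilon N/K$. Let $e_j$ be the expectation of $1-R_1$ when $j$ random slots are filled by $S_j$ and the rest by draws from $P$. With $J\sim\mathrm{Bin}(K,s)$ and $J'\sim\mathrm{Bin}(N,\varepsilon)$,
$$\mathbf E[1-R_s(X)]=\sum_j\Pr\{J=j\}\,e_j,\qquad\rho(1-R_1,\mu^S)=\sum_{j\le k_0}\Pr\{J'=j\}\,e_j .$$
We claim that $\Pr\{J=j\}\le2\xi^{-1/2}\Pr\{J'=j\}$ for $j\le k_0$. This is trivial if $K=N$, so assume $K<N$.

Select each of $N$ slots with probability $K/N$, and retain each selected slot with probability $s$. Let $H$ count the selected slots. The number of retained slots may be taken as $J'$, and given $H=K$ it is distributed as $J$. Given $J'=j$, the variable $H-j$ is binomial with $N-j$ trials.

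For integers $0<b<a$, the probability $\Pr\{\mathrm{Bin}(a,y)=b\}$ is maximized at $y=b/a$. Its maximum lies between $\sqrt{a/(8b(a-b))}$ and $\sqrt{a/(\pi b(a-b))}$ (Cover & Thomas, 2006, Lemma 17.5.1). By Bayes' rule,
$$\frac{\Pr\{J=j\}}{\Pr\{J'=j\}}=\frac{\Pr\{H=K\mid J'=j\}}{\Pr\{H=K\}}\le\sqrt{\frac8\pi\cdot\frac{(N-j)K}{N(K-j)}}\le\frac2{\sqrt\xi},$$
since $K-j\ge\xi K$. This proves the claim.

The variable $J$ has mean $(1-2\xi)k$ and variance at most $k$, so $\Pr\{J>k_0\}\le1/(\xi^2k)$. Hence $\mathbf E[1-R_s(X)]\le1/(\xi^2k)+2\theta/\sqrt\xi$. Finally, $R(X)=0$ implies $1-R_s(X)>\frac12$, and Markov's inequality completes the proof. ∎

**Proof of Lemma 10.** We may symmetrize $r$. Let $r'$ reject when the average of $r$ over $t$ consecutive blocks of length $n$ is at least $\rho(r,P^n)+\Delta/2$. By Chebyshev's inequality, $\rho(r',P^{tn})\le1/(t\Delta^2)$.

Under an attack of size $K\ge tn$, any two blocks are a uniformly random pair of disjoint $n$-subsets of a $K$-set. The graph of such pairs, the Kneser graph, has eigenvalues $(-1)^i\binom{K-n-i}{n-i}$ for $0\le i\le n$ (Lovász, 1979). The correlation between the values of $r$ on two blocks is therefore at most $n/(K-n)\le1/(t-1)$. So the average has variance at most $1/(2t)$, and $r'$ accepts with probability at most $2/(t\Delta^2)$. ∎

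**Proof of Theorem 5.** All limits are as $n\to\infty$, uniformly in $k$ and $N$. Let $d$ be the largest integer with $(1+\eta/3)d\ln d\le n$. Let $P$ be uniform on $d$ symbols, and let $r$ reject when some symbol is absent. Then $\rho(r,P^n)\le de^{-n/d}\to0$. Hence every attack of size at least $n$ that omits a symbol is $\Delta$-exposed.

We have $h(k/N)\le(1-\eta)k/N$, so $k/N$ is bounded away from 1. Choose $\xi>0$, depending only on $\eta$, so that $\varepsilon=k/((1-\xi)N)<1$ and $h(1-\xi)\ge1/(1+\eta/3)$. Put $\gamma=1-\varepsilon$. By (1),
$$\frac{Nh(\varepsilon)}d\le(1+\eta/3)(1-\eta)\frac nd\le(1-\eta/3+o(1))\ln d .$$

The adversary picks a uniformly random symbol $i$ and $K\sim\mathrm{Bin}(N,\varepsilon)$. The attack consists of $K$ draws from the uniform distribution $Q_i$ on the other symbols. If $K<k$, which has probability $o(1)$, any legal attack is used instead. It remains to show that the uniform mixture of the laws $(\gamma P+\varepsilon Q_i)^N$ approaches $P^N$.

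Let $\Lambda_i$ be the likelihood ratio of the $i$th law to $P^N$. For one example this ratio is $\gamma$ at $i$ and $1+\varepsilon/(d-1)$ elsewhere. Under the $i$th law, its logarithm has mean at most $h(\varepsilon)/d+\varepsilon^2/(d(d-1))$. Its second moment is at most $\gamma\ln^2\gamma/d+\varepsilon^2/(d-1)^2$. Since $\gamma\ln^2\gamma\le\varepsilon^2\le2h(\varepsilon)$, the variable $\ln\Lambda_i$ has mean at most $(1-\eta/3+o(1))\ln d$ and variance $O(\ln d)$.

Thus $\Lambda_i\le d^{1-\eta/4}$ with probability $1-o(1)$ under the $i$th law. Put $\Lambda_i'=\min\{\Lambda_i,d^{1-\eta/4}\}$. Under $P^N$ it has mean $1-o(1)$ and variance at most $d^{1-\eta/4}$.

Each $\Lambda_i'$ is a non-increasing function of the count of symbol $i$. Such functions of distinct multinomial counts have non-positive covariance (Joag-Dev & Proschan, 1983). So the average of the $\Lambda_i'$ has variance at most $d^{-\eta/4}$. Since $\mathbf E(\Lambda_i-\Lambda_i')\to0$, we conclude that $\mathbf E\,|d^{-1}\sum_i\Lambda_i-1|\to0$. ∎

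## Appendix B. Section 6 Proofs

**Proof of Theorem 12.** Let $P$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, where $d$ is chosen below. Call the two coordinates of a point its class and its sign. Put $a=N/d$ and $K=\lceil d\sqrt a\rceil$. We will arrange that $a$ and $d$ exceed any required constant. In particular, $K\le N/2$.

*The strategy.* The adversary draws a multiset $B$ of $K$ fresh points from $P$. In class $i$, let $A$ have $a_i$ points with sign sum $w_i$, and let $B$ have $k_i$ points with sign sum $g_i$. The attack $S$ has $k_i$ points in class $i$. Their sign sum is $g_i-2w_i$ if $|g_i|+2|w_i|\le k_i$, and $g_i$ otherwise. Both values have the range and parity of a sum of $k_i$ signs.

*The batch has law $P^N$.* In $A\cup S$ the sign sum of class $i$ is $g_i-w_i$ in the first case and $g_i+w_i$ in the second. Given all $a_i,k_i,g_i$, the $w_i$ are independent and symmetric, and the case depends only on $|w_i|$. So $A\cup S$ has the same law as $A\cup B$.

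*The attack is far from uniform.* Call class $i$ *typical* if $a/4\le a_i\le2a$ and $\sqrt a/2\le k_i\le2\sqrt a$. By the inequalities of Chebyshev and Markov, at least half the classes are typical, except with probability $O(a^{-1/2})$. Call a typical class *good* if
$$\sqrt a/10\le|w_i|\le\sqrt a/5\quad\text{and}\quad|g_i|\le\sqrt a/10 .$$
Given the counts, typical classes are good independently. By the central limit theorem, each is good with probability at least an absolute constant $c_0>0$. So at least $c_0d/4$ classes are good, except with probability $O(a^{-1/2}+d^{-1})$.

In a good class the first case applies, and $|g_i-2w_i|\ge\sqrt a/10$. The total variation distance from $P$ to the empirical distribution of $S$ is then at least
$$\frac1{2K}\cdot\frac{c_0d}4\cdot\frac{\sqrt a}{10}\ge\frac{c_0}{160}=:c_1 .$$
If the distance is less than $c_1$, the adversary uses $K$ copies of one point instead. For large $a$ and $d$ this changes the law of $X$ by at most $\delta$.

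*The attack is exposed.* There is $C_1=C_1(\Delta)$ such that $C_1\sqrt d$ i.i.d. examples distinguish $P$ from all distributions at distance at least $c_1$, with both errors at most $(1-\Delta)/3$ (Paninski, 2008). Take $d=\lfloor(n/C_1)^2\rfloor$ and let $r$ be such a test.

Drawing $n$ points from $S$ with and without replacement gives laws at distance at most $n^2/K\le2C_1^2/\sqrt a$. This is at most $(1-\Delta)/3$ for large $a$, so $K\ge n$ and $S$ is $\Delta$-exposed.

Finally, $d$ is large when $n_0$ is large, $a\ge C_1^2/c^2$ is large when $c$ is small, and $K\ge\sqrt{Nd}\ge n\sqrt N/(2C_1)$. ∎

## Appendix C. Section 7 Proofs

**Proof of Theorem 17.** The proof of Lemma 10 still applies if each block has its own training sample. The covariance bound is then used for the function $y\mapsto\mathbf E\,r(T,y)$. After multiplying $m$ and $n$ by a constant, we may therefore take $\Delta$ as close to 1 as we wish. Put $\varepsilon=k/(2N)$, $\gamma=1-\varepsilon$, $k_0=\lfloor3k/4\rfloor$ and $\alpha=\frac12$.

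*The exchange.* Fix a finitely supported prior on $\mathcal P$, and another on exposed pairs $(P,S)$ with $k\le|S|\le N$. Add $l$ *training* slots, which are never marked, to the experiment of Section 5.1. Let $\mu^1_{i,j,l}$ be its law under the second prior. Let $\mu^0_{i,j,l}$ be the law obtained by drawing $P$ from the first prior and filling all slots from $P$. Put $F(i,j,l)=\operatorname{Aff}(\mu^0_{i,j,l},\mu^1_{i,j,l})$. As before, adding a slot cannot increase $F$.

Fix an outcome $z$ with positive mass under both laws. Under $\mu^0$, a new slot of any type has the same conditional law $p_0$. Under $\mu^1$, a new training slot has a conditional law $p_1$, a new pure slot has a sub-probability vector $q$, and a new mixed slot has $w=\gamma p_1+\varepsilon q$.

For $\alpha=\frac12$ we have $\psi(t)=\frac12(\sqrt t-1)^2$. Lemma 7 gives, coordinate by coordinate,
$$|\sqrt w-\sqrt{p_1}|\ge(1-\sqrt\gamma)\,|\sqrt q-\sqrt{p_1}|\ge\frac\varepsilon2\,|\sqrt q-\sqrt{p_1}|,$$
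and this is also clear where $p_1=0$. Put $a=\|\sqrt w-\sqrt{p_0}\|_2$ and $b=\|\sqrt{p_1}-\sqrt{p_0}\|_2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\sqrt q-\sqrt{p_0}\|_2^2\le\Bigl(b+\frac{2(a+b)}\varepsilon\Bigr)^2\le\frac{(2a+3b)^2}{\varepsilon^2}\le\frac{13(a^2+b^2)}{\varepsilon^2}.$$
With $|q|$ the total mass of $q$, we have $1-\operatorname{Aff}(p_0,q)=\frac12\|\sqrt q-\sqrt{p_0}\|_2^2+\frac12(1-|q|)$. Also $1-|w|=\varepsilon(1-|q|)$. Therefore
$$\bigl(1-\operatorname{Aff}(p_0,w)\bigr)+\bigl(1-\operatorname{Aff}(p_0,p_1)\bigr)\ge\frac{\varepsilon^2}{13}\bigl(1-\operatorname{Aff}(p_0,q)\bigr).$$

Multiply by $\sqrt{\mu^0_{i,j,l}(z)\mu^1_{i,j,l}(z)}$ and sum over $z$. With $\kappa'=\varepsilon^2/26$,
$$F(i,j+1,l+1)\le\frac{F(i,j+1,l)+F(i,j,l+1)}2\le(1-\kappa')F(i,j,l)+\kappa'F(i+1,j,l).$$
Exposure gives $F(n,0,m)\le2\sqrt{1-\Delta}$, as in Lemma 8. Induction along $l=m+j$ yields
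$$F(0,N,m+N)\le\theta:=\Pr\{\mathrm{Bin}(N,\kappa')<n\}+2\sqrt{1-\Delta}.$$
Since $N\kappa'=k^2/(104N)$, we can make $\theta$ arbitrarily small by taking $C$ large. Lemma 3 now gives a function $R_1$, using $m+N$ training examples, with both errors at most $\theta$ in this experiment for all targets and exposed pairs.

*The thinning.* Follow the proof of Lemma 9 with $\xi=\frac14$, making one change. A discarded coordinate $X_i$ is replaced by $T_i'$, where $T'$ is a further training sample of size $N$. The function $R_s$ averages only over the choice of discarded coordinates, so it does not depend on $P$. The thinned batch has the same law as before, and the type II bound is unchanged.

For the type I error, write $X_i=Y_i^{\sigma_i}$ and $T_i'=Y_i^{-\sigma_i}$. Here the $Y_i^{\pm}$ are i.i.d. from $P$, and $\sigma$ is independent and uniform on $\{\pm1\}^N$. Condition on $Y$ and on the first $m+N$ training examples, so that $R_1$ becomes a function on the cube.

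Every $s$ that we use is at most $\frac12$. Thinning at rate $s$ is thus the same as keeping each coordinate of $-\sigma$ with probability $1-2s$ and resampling it uniformly otherwise. Inequality (9) applies on the cube. Averaging over the conditioning bounds the false positive rate by $16\theta$ for every $P\in\mathcal P$. Since $k\ge C$, both errors are at most $\delta$ for large $C$. ∎
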